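# A dynamic algorithm for bounds consistency of the alldifferent constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

A constraint solver calls its propagators many times, often after only a few domains have changed. The best known propagators for bounds consistency of the alldifferent constraint nevertheless spend at least linear time on every call. We give a deterministic algorithm whose cost depends on the amount of change. Suppose the constraint has at most $n$ variables with integer interval domains, where $n$ is known in advance. On a word RAM, inserting a variable, deleting a variable or changing a domain takes $O(\log^2 n)$ worst-case time. Restoring bounds consistency, or reporting failure, takes $O(1+k\log^2 n)$ worst-case time, where $k$ is the number of variables narrowed. Domains may grow as well as shrink, so these bounds hold under backtracking. We also show that deterministic algorithms with $O(\log n)$-bit words need $\Omega(\log n/\log\log n)$ worst-case time for some operation, even when $k\le 1$.

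## 1 Introduction

A constraint solver alternates between making choices and propagating their consequences. A propagator is woken when one of its variables changes, and its work is undone when the search backtracks. It therefore faces a long sequence of closely related instances. This paper studies that sequence for the alldifferent constraint, which requires its variables to take distinct values.

Most earlier work treats one instance at a time. Régin [12] enforces domain consistency through matchings, and Leconte [8] enforces range consistency through Hall intervals. For bounds consistency, Puget [11] achieves $O(n\log n)$ time, and Mehlhorn and Thiel [10] achieve $O(n)$ time after sorting. López-Ortiz, Quimper, Tromp and van Beek [9] give a simple $O(n\log n)$ algorithm, which also becomes linear after sorting when it uses the union-find structure of Gabow and Tarjan [6]. These propagators process all $n$ variables in each call. With $d$ values, a linear propagator can be woken $O(nd)$ times on one branch of the search, for a total of $O(n^2d)$. The decomposition of Bessiere et al. [2] takes $O(nd^2)$ time on a branch.

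The closest dynamic result is due to Brodal, Georgiadis, Hansen and Katriel [3]. Building on Dekel and Sahni [5], they maintain the matched vertices of a convex bipartite graph in $O(\log^2 n)$ amortized time per update. The bound is worst-case when the set of values is fixed [4]. Their structure decides whether the constraint is satisfiable, and a trial update tests any one given bound. It does not say *which* of the $2n$ bounds have lost their support. Listing the new Hall intervals would be too slow, because one update can create $\Theta(n)$ of them without affecting any bound.

In this paper we show that, for interval domains, the unsupported bounds can be found and repaired in $O(\log^2 n)$ worst-case time per affected variable. Full propagation thus costs, per change, what the structure of [3] pays for satisfiability. The cost of a branch falls to $O(nd\log^2 n)$. To our knowledge, this is the first bounds consistency propagator for alldifferent with sublinear worst-case time per change. The main new idea is that bounds consistency can be tested by comparing the areas under two polygonal curves, and that each area can be maintained separately.

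## 2 Background

Each variable $x_i$ has a finite nonempty domain of integers. We write $[a,b)$ for $\{a,\dots,b-1\}$, and we set $l_i=\min(dom(x_i))$ and $r_i=\max(dom(x_i))+1$. We call $l_i$ and $r_i$ the *endpoints* of $x_i$.

**Definition 1 (Support)** A value $v\in[l_i,r_i)$ has an *interval support* for $x_i$ if the variables can be given distinct values with $x_i=v$ and $x_j\in[l_j,r_j)$ for all $j$.

**Definition 2 (Bounds Consistency)** The constraint is *bounds consistent* if, for every $i$, both $l_i$ and $r_i-1$ have interval supports for $x_i$.

Except in Corollary 2, all domains are intervals. An interval support is then just a solution, and we call a value *supported* if it has one.

**Example 1** Let $x_1,x_2\in[3,5)$, $x_3,x_4\in[2,6)$ and $x_5,x_6\in[1,7)$. The constraint is bounds consistent. If the solver now changes the domain of $x_6$ to $[2,7)$, propagation must narrow $x_5$ to $[1,2)$ and $x_6$ to $[6,7)$. The other four domains stay as they are.

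Our task is to maintain a subset of the variables $x_1,\dots,x_n$, initially empty, under three operations.

- `insert(i,l,r)` adds $x_i$ with domain $[l,r)$.
- `delete(i)` removes $x_i$.
- `propagate` reports failure and changes nothing if there is no solution. Otherwise it narrows each domain to the interval between its smallest and largest supported values, and lists the variables that changed.

An arbitrary change of a domain is a deletion followed by an insertion. Any number of updates may occur between calls to `propagate`, and the constraint may be unsatisfiable at any time. We work on a word RAM with $\Omega(\log n)$-bit words, where $n\ge2$ is known in advance and each endpoint fits in $O(1)$ words.

## 3 Our result

**Theorem 1** *There is a deterministic data structure using $O(n\log n)$ words in which `insert` and `delete` take $O(\log^2 n)$ worst-case time, and `propagate` takes $O(1+k\log^2 n)$ worst-case time, where $k$ is the number of variables it narrows.*

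Section 3.1 gives an implicit representation of the Hall intervals. Section 3.2 finds one that causes pruning, and Section 3.3 performs the pruning. Section 3.4 supplies the search trees and completes the proof.

### 3.1 Finding Hall intervals

For $a\le b$, the *slack* of $[a,b)$ is
$$f(a,b)=b-a-|\{i: a\le l_i,\ r_i\le b\}|.$$
A *Hall interval* is a nonempty interval of slack zero. The first two lemmas are standard; see [8, 11] for their use in propagation.

**Lemma 1 (Hall)** *The constraint is satisfiable if and only if no interval has negative slack. In that case, $v\in dom(x_i)$ is unsupported if and only if some Hall interval contains $v$ but does not contain $dom(x_i)$.*

**Proof:** The first statement is Hall's theorem for interval domains. For the second, replace $dom(x_i)$ by $\{v\}$. This lowers the slack by one on exactly those intervals that contain $v$ but not $dom(x_i)$. ∎

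**Lemma 2 (Uncrossing)** *Suppose the constraint is satisfiable, $a'\le a\le b\le b'$, and $f(a',b)=f(a,b')=0$. Then $f(a,b)=f(a',b')=0$, and no variable has both $a'\le l_i<a$ and $b<r_i\le b'$.*

**Proof:** Counting the contribution of each variable gives
$$f(a',b)+f(a,b')=f(a,b)+f(a',b')+|\{i: a'\le l_i<a,\ b<r_i\le b'\}|.$$
All three terms on the right are nonnegative. ∎

Let $N$ be the least power of two with $N\ge n$. For each $h\in\{1,2,4,\dots,N\}$ and each multiple $m$ of $h$, the *window* $(m,h)$ has *left positions* $[m-h,m)$ and *right positions* $[m,m+h)$. An interval $[a,b)$ *belongs* to the window if $a$ is a left position and $b$ is a right position. Each integer is a position of $O(\log n)$ windows.

Every interval with $1\le b-a\le N$ belongs to some window. To see this, take the largest $h\le N$ that is a power of two and has a multiple $m$ with $a<m\le b$. If $h=N$, the length bound gives $m-h\le a$ and $b<m+h$. If $h<N$, the same inequalities hold, since of two consecutive multiples of $h$ one is a multiple of $2h$. A nonempty interval of slack at most zero has length at most $n$, so the windows capture all such intervals.

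Fix a window. For a right position $b$, let $s(b)$ be the minimum of $f(a,b)$ over left positions $a$, and let $\mathrm{mate}(b)$ be the smallest minimizer. For a left position $a$, let $s(a)$ be the minimum of $f(a,b)$ over right positions $b$, and let $\mathrm{mate}(a)$ be the largest minimizer. The constraint is satisfiable exactly when $s\ge0$ in every window.

An update can change $s$ at many positions, but we next show that it changes only $O(1)$ differences between consecutive values. This step adapts the approach of [3, 5].

Let $V$ be the set of variables with both endpoints in the window. For $X\subseteq V$ and a left position $a$, put
$$\sigma_X(a)=m-1-a-|\{i\in X:l_i\ge a\}|.$$
Call $X$ *independent* if $\sigma_X\ge0$ at all left positions. These capacity constraints on nested sets define a matroid, the classical one for unit jobs with deadlines [7]. Every independent $X$ has $\sigma_X(m-1)=0$.

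Order $V$ by increasing $r_i$, breaking ties by index. Let $K$ be the base that the greedy algorithm selects in this order, and let $T=V\setminus K$.

**Lemma 3 (Slack)** *For every right position $b$,*
$$s(b)=b-m+1-|\{i\in T:r_i\le b\}|.$$
*Moreover, $\mathrm{mate}(b)$ is the smallest zero of $\sigma_K$ that exceeds $l_i$ for all $i\in K$ with $r_i>b$.*

**Proof:** Let $K_b$ and $T_b$ consist of the members of $K$ and $T$ with $r_i\le b$. For each left position $a$,
$$f(a,b)=b-m+1+\sigma_{K_b}(a)-|\{i\in T_b:l_i\ge a\}|\ \ge\ b-m+1-|T_b|.$$
Equality requires $\sigma_{K_b}(a)=0$. Let $a^*$ be the smallest zero of $\sigma_{K_b}$.

Each $i\in T_b$ was rejected by the greedy algorithm, so $K_b\cup\{i\}$ is dependent. Hence $\sigma_{K_b}$ has a zero at or below $l_i$, which gives $a^*\le l_i$. Equality therefore holds at $a^*$. This proves the formula and shows that $\mathrm{mate}(b)=a^*$.

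Finally,
$$\sigma_{K_b}(a)=\sigma_K(a)+|\{i\in K:r_i>b,\ l_i\ge a\}|,$$
which is zero exactly when both nonnegative terms are zero. ∎

We maintain $K$ by the usual exchange rules for a minimum-weight base of a matroid.

- **Inserting $i$.** If $\sigma_K$ has no zero at or below $l_i$, add $i$ to $K$. Otherwise let $a$ be the largest such zero. The unique circuit in $K\cup\{i\}$ is $\{i\}\cup\{j\in K:l_j\ge a\}$. Add $i$ to $K$, and move the last element of this circuit in the order to $T$.
- **Deleting $i$.** If $i\in T$, remove it. If $i\in K$, remove it and let $a$ be the smallest zero of the resulting $\sigma_K$. An element $j\in T$ can now be added to $K$ exactly when $l_j<a$. Move the first such element, if there is one, to $K$.

Thus $K$ and $T$ change by $O(1)$ elements per update.

The reflection $t\mapsto 2m-1-t$ exchanges left and right positions. It preserves slacks if $[l,r)$ is sent to $[2m-1-r,2m-1-l)$. A reflected copy of the construction therefore gives $s$ and $\mathrm{mate}$ at the left positions.

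### 3.2 Finding unsupported bounds

In this subsection the constraint is assumed to be satisfiable. For $a<b$, define
$$\lambda(a,b)=|\{i:a\le l_i<b<r_i\}|,\qquad \mu(a,b)=|\{i:l_i<a<r_i\le b\}|.$$
A Hall interval is *clean* if $\lambda=\mu=0$, and *dirty* otherwise. By Lemma 1, the constraint is bounds consistent exactly when every Hall interval is clean.

Associate with each integer $t$ the point $\pi(t)=(P(t),Q(t))$, where
$$P(t)=|\{i:l_i<t\}|-t,\qquad Q(t)=|\{i:r_i\le t\}|-t.$$
The variables with $a\le l_i<b$ are those contained in $[a,b)$ together with those counted by $\lambda$. The variables with $a<r_i\le b$ split in the same way using $\mu$. Hence
$$\pi(b)-\pi(a)=\bigl(\lambda(a,b)-f(a,b),\ \mu(a,b)-f(a,b)\bigr).\tag{1}$$
In particular, a Hall interval satisfies $\pi(a)\le\pi(b)$ in both coordinates, and it is clean exactly when $\pi(a)=\pi(b)$.

Fix a window. Call $(a,b)$ a *Hall pair* if $[a,b)$ is a Hall interval belonging to the window. The zeros of $s$ are exactly the positions that occur in Hall pairs. By Lemma 2, Hall pairs, viewed as intervals, are closed under union and intersection. If any exist, the innermost zeros on the two sides therefore form a Hall pair, and so do the outermost zeros. We call these the *extreme pairs*.

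A *section* is given by two clean Hall pairs $(a,b)$ and $(a',b')$ with $a'\le a$ and $b\le b'$. It has:

- a *left list*, consisting of the zeros of $s$ from $a$ down to $a'$;
- a *right list*, consisting of the zeros of $s$ from $b$ up to $b'$;
- a set of *pairs*, namely the Hall pairs with one position in each list.

Every listed position lies in a pair of the section. Indeed, take the Hall pair that it forms with its mate, unite this with $(a,b)$, and intersect the result with $(a',b')$. The listed position is unchanged by these operations.

We need one more identity. Let $(u,v)$ and $(u',v')$ be clean Hall pairs with $u'\le u$ and $v\le v'$. Then $\lambda(u,v')\le\lambda(u',v')=0$ and $\mu(u',v)\le\mu(u',v')=0$. Equation (1) gives $P(v')-P(u)=-f(u,v')$ and $Q(v)-Q(u')=-f(u',v)$. Since $\pi(u)=\pi(v)$ and $\pi(u')=\pi(v')$, we obtain
$$\pi(u')-\pi(u)=\pi(v')-\pi(v)=\bigl(-f(u,v'),\ f(u',v)\bigr).\tag{2}$$

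For a list $t_0,\dots,t_q$ of positions, call the step from $t_{j-1}$ to $t_j$ *regular* if either $\pi$ does not change, or $P$ strictly decreases and $Q$ strictly increases. Define the *area* of the list as
$$\sum_{j=1}^{q}\bigl(P(t_{j-1})-P(t_j)\bigr)\bigl(Q(t_{j-1})+Q(t_j)\bigr).$$
If all steps are regular, this is twice the signed area under the polygonal curve through the points $\pi(t_j)$. A section is *balanced* if all steps of both lists are regular and the two lists have the same area.

Testing balance does not require knowing which left positions are paired with which right positions. This is what makes the following test maintainable.

**Lemma 4 (AreaTest)** *A section is balanced if and only if all its pairs are clean.*

**Proof:** Suppose first that all pairs are clean. Take two consecutive positions of either list. Each lies in a pair of the section. Replacing these two pairs by their intersection and union, we find the two positions in nested pairs $(u,v)$ and $(u',v')$. The step between them is given by (2).

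If both slacks in (2) are positive, the step is regular. If one is zero, then $(u,v')$ or $(u',v)$ is a pair of the section and so is clean. All four points $\pi(u),\pi(v),\pi(u'),\pi(v')$ then coincide, and the step is again regular.

Every listed position has the same point as some position of the other list. So the two lists visit the same set of points, in order of decreasing $P$. Repetitions contribute nothing to the area, and the areas are equal.

Conversely, suppose the section is balanced. Both lists start at $\pi(a)=\pi(b)$ and end at $\pi(a')=\pi(b')$. If $P(a)=P(a')$, regularity makes all their points equal, and all pairs are clean.

Otherwise the left and right curves are the graphs of continuous, strictly decreasing, piecewise linear functions $\varphi_L$ and $\varphi_R$ on the same real interval. Every pair $(u,v)$ of the section has $\pi(u)\le\pi(v)$, so
$$\varphi_L(P(v))\le\varphi_L(P(u))=Q(u)\le Q(v)=\varphi_R(P(v))\le\varphi_R(P(u)).\tag{3}$$
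Thus $\varphi_L\le\varphi_R$ at both $P(u)$ and $P(v)$. Every vertex of either curve arises from some pair, so the inequality holds at all breakpoints, and hence everywhere.

The two functions have equal integrals, so they are identical. The first two inequalities of (3) are then equalities. The second gives $Q(u)=Q(v)$. The first gives $P(u)=P(v)$, because $\varphi_L$ is strictly decreasing. Hence $(u,v)$ is clean. ∎

Call a window *dirty* if it has a dirty Hall pair. By Lemma 4, this happens exactly when it has Hall pairs and either an extreme pair is dirty or the section between the extreme pairs is unbalanced.

A *window query* is one of the following:

- evaluating $\mathrm{mate}(t)$ or $\pi(t)-\pi(m)$;
- counting the zeros of $s$ in a range on one side, or selecting one by rank;
- computing the area and the number of irregular steps of the zeros in such a range, using the points $\pi(t)-\pi(m)$.

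Translating all points does not affect balance, because the two lists of a section share their first and last points. So $O(1)$ queries decide whether a window is dirty.

**Lemma 5 (Search)** *A dirty Hall pair of a dirty window can be found with $O(\log n)$ window queries.*

**Proof:** Return an extreme pair if one is dirty. Otherwise we have an unbalanced section. Call a listed position *interior* if it is neither first nor last in its list.

While some list has interior positions, choose the median one and extend it to a pair of the section as described above. If this pair is dirty, return it. If it is clean, it divides the section into two sections. Areas and numbers of irregular steps add under this division, so at least one of the two is unbalanced. Continue with that one.

Each round at least halves the number of interior positions in one list and does not increase the number in the other. After $O(\log n)$ rounds, the lists contain only the positions of the bounding pairs $(a,b)$ and $(a',b')$.

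By Lemma 4, one of $(a,b')$ and $(a',b)$ is then a dirty Hall pair. Equation (2) gives the slacks of both, and $\pi$ tells us which to return. ∎

**Example 2** Take the window $(4,4)$ in Example 1. Before the change, its Hall pairs are $(3,5)$, $(2,6)$ and $(1,7)$. The left list $3,2,1$ and the right list $5,6,7$ both visit the points
$$(1,-3),\ (0,-2),\ (-1,-1),$$
and both have area $-8$.

After the change to $x_6$, the lists are the same and the extreme pairs are still clean. However, the left list now visits
$$(1,-3),\ (-1,-2),\ (-1,-1).$$
Its area is $-10$, and its second step is irregular. The search picks position $2$, whose mate is $7$, and returns the dirty Hall interval $[2,7)$.

### 3.3 Updating bounds

A dirty Hall interval $[a,b)$ identifies a variable to narrow. If $P(a)<P(b)$, take the variable with the largest $r_i$ among those with $a\le l_i<b$. By (1), it has $r_i>b$, so its lower bound is unsupported. Otherwise $Q(a)<Q(b)$, and we take the variable with the smallest $l_i$ among those with $a<r_i\le b$. Its upper bound is unsupported.

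We move both bounds of this variable directly to their final values.

**Lemma 6 (Bounds)** *If the constraint is satisfiable, the smallest and largest supported values of a given variable can be found with $O(1)$ queries to each of $O(\log n)$ windows.*

**Proof:** By symmetry we consider only the smallest value of $x_i$. Say that a Hall interval $[a,b)$ *pushes* $x_i$ if $a\le l_i<b<r_i$. If none does, then $l_i$ is supported by Lemma 1.

Otherwise choose a pushing interval $[a,b)$ with $b$ largest. The values in $[l_i,b)$ are unsupported. We claim that $b$ is supported. If not, some Hall interval $[c,e)$ contains $b$ but not $dom(x_i)$. There are two cases.

- If $c\le l_i$, then $e<r_i$, so $[c,e)$ pushes $x_i$.
- If $c>l_i$, then $a\le l_i<c\le b<e$. By Lemma 2, $[a,e)$ is a Hall interval, and $r_i$ cannot satisfy $b<r_i\le e$. Hence $r_i>e$, and $[a,e)$ pushes $x_i$.

Since $e>b$, both cases contradict the choice of $b$.

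It remains to compute $b$. Every pushing interval belongs to a window that has $l_i$ as a position. In each such window, find the largest right zero $v$ of $s$ with $v<r_i$, if there is one. Keep it as a candidate if $\mathrm{mate}(v)\le l_i<v$. Every candidate is the right end of a pushing interval.

Conversely, suppose a pushing interval $[a_0,b_0)$ belongs to the window. Then $v\ge b_0$. The union of $[a_0,b_0)$ and $[\mathrm{mate}(v),v)$ is a Hall pair ending at $v$, so $\mathrm{mate}(v)\le a_0$. Thus $v$ is a candidate, and the largest candidate over all windows is $b$. ∎

Figure 1 gives the propagator. A window is *failed* if $s$ takes a negative value in it.

```
if (some window is failed)
  return Failure
while (some window W is dirty) {
  [a,b) = a dirty Hall interval of W             // Lemma 5
  i     = a variable with a bound cut by [a,b)
  l     = smallest supported value of x_i        // Lemma 6
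  r     = 1 + largest supported value of x_i     // Lemma 6
  delete(i); insert(i,l,r)
  report i
}
return Success
```

**Figure 1:** Algorithm for `propagate`.

An iteration removes only unsupported values, so it leaves the set of solutions unchanged. The new bounds of $x_i$ therefore stay supported for the rest of the call, and $x_i$ is never selected again. Every iteration narrows a variable, so there are exactly $k$ iterations. At the end no Hall interval is dirty, and the constraint is bounds consistent.

### 3.4 Time complexity

We now implement the windows. All search trees below have worst-case logarithmic operations; AVL trees suffice.

**Lemma 7 (Summaries)** *A window can be stored in space linear in the number of variable endpoints that it contains, plus a constant. Inserting or deleting a variable, and testing whether the window is failed, take $O(\log n)$ time. If the window is not failed, so does each window query.*

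**Proof:** Read each side of the window outward from the center. At its first position record $s$ and $\pi-\pi(m)$. At every later position record the increment of $(s,P,Q)$. We have
$$\pi(t)-\pi(t-1)=\bigl(|\{i:l_i=t-1\}|-1,\ |\{i:r_i=t\}|-1\bigr).$$
Together with Lemma 3 and its reflection, this shows that the increment is $(1,-1,-1)$ on the right and $(1,1,1)$ on the left, except at $O(1)$ positions for each endpoint in the window. By the exchange rules, an update alters only $O(1)$ records.

Store each side in a balanced tree. There is a leaf for the first position, one for each exceptional position, and one for each maximal run of other positions. Each node holds the following summary of its range:

- the total increment of $(s,P,Q)$;
- the minimum of $s$ and the number of positions attaining it;
- the first and last of these positions, with their points;
- the area and the number of irregular steps of the list of these positions.

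Values in a summary are measured relative to the position just before the range, or to $s=0$ and $\pi(m)$ if the range starts the side. Along a run, $s$ strictly increases, so the summary of a run or any part of it is computed in $O(1)$ time.

Two adjacent summaries also combine in $O(1)$ time. First translate the second by the total increment of the first. Translating a list by $(p,q)$ preserves regularity and adds $2q(P_{\rm first}-P_{\rm last})$ to its area. If the two minima differ, keep the list with the smaller one. If they are equal, join the lists, adding their counts and areas and accounting for the one new step. Every stored count, relative coordinate and area has magnitude $O(n^3)$ and fits in $O(1)$ words.

Updates and range summaries therefore take $O(\log n)$ time, as does selecting a minimizer by rank. The root summaries show whether the window is failed. If it is not, the zeros in a range are its minimizers when the minimum is zero, and there are none otherwise. This answers all queries except $\mathrm{mate}$.

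Store $\sigma_K$ in a tree of the same kind. Its outward increment at $a$ is $1-|\{i\in K:l_i=a\}|$, and its zeros are its minimizers. Store $K$ and $T$ in trees keyed by $l_i$, with each node recording the first and last variables of its subtree in the greedy order.

These trees perform every search in the exchange rules in $O(\log n)$ time. They also find the largest $l_i$ with $i\in K$ and $r_i>b$, and so give $\mathrm{mate}(b)$ by Lemma 3. The reflected copy is treated in the same way. None of this assumes that the constraint is satisfiable. ∎

**Proof of Theorem 1:** A window containing no endpoint has $s>0$ everywhere and need not be stored. Keep the other windows in a search tree keyed by $(m,h)$. Each variable has an endpoint in $O(\log n)$ windows, so the total space is $O(n\log n)$.

Keep doubly linked lists of the failed windows and of the other windows that are dirty according to the test following Lemma 4. Membership in these lists is computed from the stored data of the window alone. The test is evaluated even if some other window is failed. Its outcome is used only when no window is failed, and then Section 3.2 applies.

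An insertion or deletion changes the stored data only in windows containing an endpoint of the variable. For each of these $O(\log n)$ windows, we locate it, update it and recompute its list membership in $O(\log n)$ time. The total is $O(\log^2 n)$.

Finally, keep all variables in two more trees: one keyed by $l_i$ with subtree maxima of $r_i$, and one keyed by $r_i$ with subtree minima of $l_i$. They select the variable in Figure 1 in $O(\log n)$ time. By Lemmas 5–7, each iteration takes $O(\log^2 n)$ time. The tests for failure and termination take $O(1)$ time. ∎

## 4 Consequences and limits

We first consider backtracking search. A domain change is undone by one deletion and one insertion. Since the bounds of Theorem 1 are worst-case, they apply in any order of exploration.

**Corollary 1 (Search Cost)** *With interval domains, bounds consistency can be maintained throughout a backtracking search in $O(\log^2 n)$ time per domain change made or undone, plus $O(1)$ time per call. If the values lie in $\{1,\dots,d\}$ and the propagator is woken only by domain changes, one branch costs $O(nd\log^2 n)$ time.*

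**Proof:** The first statement is Theorem 1. On one branch each domain shrinks at most $d$ times. ∎

We next allow holes in the domains. A single run of an interval propagator no longer suffices, because a new bound may fall into a hole and have to move further. For example, let $dom(x_1)=\{0\}$ and $dom(x_i)=\{2i-4,2i-2\}$ for $2\le i\le n$. Each run fixes one more variable, so repeating a linear propagator takes $\Theta(n^2)$ time on an input with $2n-1$ values.

**Corollary 2 (Holes)** *Let the domains be arbitrary finite sets of integers, given as sorted lists of total length $S$. The largest bounds consistent subdomains can be computed, or shown not to exist, in $O(S\log^2 n)$ time.*

**Proof:** Insert the interval spanned by each list and call `propagate`. For each reported variable, trim its list to the new bounds and replace its interval by the span of the remaining list. Repeat until nothing is reported. Stop with failure if a list becomes empty or `propagate` fails.

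Suppose some nonempty subdomains are bounds consistent. As long as they are contained in the current lists, their bounds are supported in the current intervals, so none of their values is trimmed. This proves correctness.

At the start of every call, the bounds of each interval are members of its list. Each report therefore removes a list entry, and there are at most $S$ reports in total. ∎

When nearly all variables change at once, Theorem 1 is slower than a static propagator. The two can be combined, at the price of making the polylogarithmic bound amortized.

**Corollary 3 (Fallback)** *Let $\tau(n)\ge n$ be a known time bound for a static bounds consistency propagator on interval domains. There is an algorithm in which each update takes $O(1)$ time and each call to `propagate` takes $O(\tau(n))$ time. From the empty constraint, any sequence with $c$ calls and $D$ changes (insertions, deletions and narrowings) takes $O(c+D\log^2 n)$ time in total.*

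**Proof:** An update only records the change and puts the variable on a list of stale variables, without duplicates. A call performs steps of cost $O(\log^2 n)$. A step refreshes one stale variable in our structure or, if none remains, executes one iteration of Figure 1. The failure test is made once no stale variable remains.

If the call is unfinished after $\lceil\tau(n)/\log^2 n\rceil$ steps, run the static propagator and put the variables that it changes on the stale list. Each call thus takes $O(\tau(n))$ time. Every step is charged to a distinct change, and every static run is charged to the steps made in the same call. ∎

Finally, we show that the time per change cannot be made constant. In the *existential marked ancestor problem*, the nodes of a fixed rooted tree with $M$ nodes are marked and unmarked. A query asks whether a given node has a marked ancestor, counting the node itself. Alstrup, Husfeldt and Rauhe [1] prove that, in the cell probe model with $O(\log M)$-bit cells, polylogarithmic update time forces $\Omega(\log M/\log\log M)$ worst-case query time on some trees.

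**Theorem 2** *In the cell probe model with $O(\log n)$-bit cells, every deterministic implementation of `insert`, `delete` and `propagate` has an operation of worst-case cost $\Omega(\log n/\log\log n)$. This holds even if the constraint is always satisfiable, all values are $O(n)$, and every call narrows at most one variable.*

**Proof:** Number the entry and exit events of a depth-first traversal $1,\dots,2M$. Let $I_u$ be the interval from the entry of node $u$ to its exit, both included. Give the root an artificial parent, never marked, with interval $[0,2M+2)$.

For each original node $u$, create two variables. The first has domain $I_u$. The second has domain $I_u$ if $u$ is marked, and the interval of the parent of $u$ otherwise. Marking or unmarking a node is one domain change.

If the subtree of $u$ has $z$ nodes, then $I_u$ has $2z$ values. It contains $2z$ domains if $u$ is marked and $2z-1$ otherwise. The artificial interval has slack $2$.

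Any two domains are nested or disjoint. The slack of an arbitrary interval is therefore the sum of the slacks of the maximal domains inside it, plus the number of its values that these domains do not cover. So the constraint is satisfiable, and every Hall interval is a union of intervals $I_u$ with $u$ marked.

An event of $w$ lies in $I_u$ only if $I_w\subseteq I_u$, and the values $0$ and $2M+1$ lie in no Hall interval. By Lemma 1, the constraint is always bounds consistent.

To answer a query at $w$, insert a variable with domain $[\min I_w,2M+3)$ and call `propagate`. Every interval containing this domain had slack at least $2$, so the Hall intervals do not change. Only the new variable can be narrowed. It is narrowed exactly when $\min I_w$ lies in a Hall interval, that is, when $w$ has a marked ancestor. Writes made during the query are held in local memory and then discarded.

Each marked ancestor operation thus uses $O(1)$ of our operations, with $n=2M+1$. If all of them cost $o(\log n/\log\log n)$, the bound of [1] would be contradicted. ∎

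## 5 Conclusions

Bounds consistency of alldifferent on interval domains can be maintained deterministically in $O(\log^2 n)$ worst-case time per update and per narrowed variable, where earlier propagators spend at least linear time per call. The area test makes this possible by detecting an unsupported bound without enumerating Hall intervals. A gap of a factor $\log n\log\log n$ remains between Theorems 1 and 2. The results here are asymptotic, and we have not measured the size at which the algorithm overtakes the propagator of [9] in practice.
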